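\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\title[A short proof of the uniform rate for entropic potentials]{A short proof of the uniform rate of convergence for the entropic potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of L\'opez-Rivera's theorem on the rate at which the gradients of the entropic potentials converge, uniformly on compact sets, to the Brenier map. Once the potentials are known to exist, the only non-elementary tool is Pr\'ekopa's theorem. The main step is a dilation of ratio $1/2$ centered at the Brenier map. The argument gives explicit constants, needs fewer assumptions, and improves the exponent from $1/(d+4)$ to $1/(d+2)$.
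\end{abstract}

\maketitle

\section{Introduction}

\subsection{Optimal transport}
Let $\mu$ and $\nu$ be probability measures on $\R^d$ with positive densities and finite second moments, and let $\Pi(\mu,\nu)$ be the set of their couplings. The quadratic optimal transport problem is
\begin{equation}\label{eq:ot}
\inf_{\pi\in\Pi(\mu,\nu)}\int_{\R^d\times\R^d}\frac12\abs{x-y}^2\,d\pi(x,y).
\end{equation}
By the theorem of Brenier and McCann \cite{Bre91,McC95}, there is a convex function $\phi_0\colon\R^d\to\R$ such that, for $X\sim\mu$, the law of $(X,\nabla\phi_0(X))$ belongs to $\Pi(\mu,\nu)$ and attains this infimum. One calls $\phi_0$ a Brenier potential. Its gradient, defined at first almost everywhere, is the Brenier map.

\subsection{Entropic optimal transport}
For $\epsilon>0$, the entropic problem penalizes the relative entropy $\mathrm H$ of the coupling with respect to $\mu\otimes\nu$:
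\[
\inf_{\pi\in\Pi(\mu,\nu)}\int_{\R^d\times\R^d}\frac12\abs{x-y}^2\,d\pi(x,y)+\epsilon\,\mathrm H(\pi|\mu\otimes\nu).
\]
It has a unique minimizer $\pi_\epsilon$, which is of the form
\begin{equation}\label{eq:plan}
d\pi_\epsilon(x,y)=e^{(x\cdot y-\phi_\epsilon(x)-\psi_\epsilon(y))/\epsilon}\,d\mu(x)\,d\nu(y),
\qquad \phi_\epsilon\in L^1(\mu),\quad\psi_\epsilon\in L^1(\nu);
\end{equation}
see \cite{Nut21}. The functions $\phi_\epsilon$ and $\psi_\epsilon$ are the entropic potentials. Subtracting them from $\frac12\abs{\cdot}^2$ gives the solutions of the dual problem.

\subsection{The connection between the two problems}
Qualitative convergence of the potentials and of their gradients as $\epsilon\to0$ was studied in \cite{NW22,CCGT23}, and rates for the gradients in $L^2(\mu)$ were obtained in \cite{PNW21,CPT23,MS25}. In particular, when the Brenier map is Lipschitz, and under moment and entropy conditions, Malamut and Sylvestre \cite{MS25} proved that
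\begin{equation}\label{eq:ms}
\norm{\nabla\phi_\epsilon-\nabla\phi_0}_{L^2(\mu)}^2=O(\epsilon).
\end{equation}

L\'opez-Rivera \cite{LR25} turned this into a uniform estimate. Write $\norm{u}_{K,\infty}:=\sup_K\abs u$. Under the assumptions (A1)--(A3) below, the main result of that paper \cite[Theorem 1.2]{LR25} gives, for each compact $K\subseteq\R^d$, a computable constant $C=C(d,K,\mu,\nu)$ such that
\begin{equation}\label{eq:lr}
\forall\epsilon>0,\quad\norm{\nabla\phi_\epsilon-\nabla\phi_0}_{K,\infty}\leq C\,\epsilon^{\frac1{d+4}}.
\end{equation}
The proof invokes Caffarelli's contraction theorem \cite{Caf00}, its entropic version \cite{CP23}, and \eqref{eq:ms}. The last of these rests in turn on a sharp upper bound for the entropic cost, a matching entropy bound in Minty's coordinates, and a stability inequality for nearly optimal couplings. The proof then uses the Poincar\'e inequality and an endpoint Gagliardo--Nirenberg inequality, with a cutoff whose error terms need a separate lemma.

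Several later works treat related questions under other hypotheses. Local uniform rates appear in the regularity theory of \cite{BDG25}, and a sharp $L^1$ rate for the potentials on bounded domains is proved in \cite{GMS26}. The first-order term of $\nabla\phi_\epsilon-\nabla\phi_0$ in $L^2(\mu)$ is identified in \cite{MP26}, under bounds on higher derivatives of $\phi_0$. For a class of compactly supported measures, \cite{KW26} obtains \eqref{eq:ms} by block approximation and a recursion.

The purpose of this note is to prove \eqref{eq:lr} directly from \eqref{eq:plan}, without invoking any of these results.

\subsection{Main results}\label{sec:main}
The assumptions of \cite{LR25} are as follows.
\begin{enumerate}
\item[(A1)] We have $d\mu=e^{-V}dx$ and $d\nu=e^{-W}dy$, with $V,W\colon\R^d\to\R$ smooth, and for some $\alpha,\beta>0$ the bounds $\nabla^2V\preccurlyeq\alpha I_d$ and $\nabla^2W\succcurlyeq\beta I_d$ hold everywhere.
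\item[(A2)] For some constant $C_{\mathrm P}$, every smooth $h$ with $\int h\,d\mu=0$ satisfies the Poincar\'e inequality $\norm h_{L^2(\mu)}^2\leq C_{\mathrm P}\norm{\nabla h}_{L^2(\mu)}^2$.
\item[(A3)] The differential entropy of $\mu$ is finite.
\end{enumerate}
We will not need (A3). For the gradients, (A2) serves only to guarantee that $\mu$ has a finite second moment. Given a nonempty compact set $K\subseteq\R^d$, let $\omega_d$ be the volume of the unit ball and put
\[
L:=\sqrt{\frac\alpha\beta},\qquad
A:=\max\Big\{6dL,\ 4\int_{\R^d}\abs y^2d\nu(y)\Big\},\qquad
\kappa:=\omega_d^{-1/2}\max_{\operatorname{dist}(z,K)\leq1}e^{V(z)/2}.
\]

\begin{theorem}\label{thm:grad}
Assume (A1), and assume that $\mu$ has a finite second moment, as is the case under (A2). Then $\phi_0$ is of class $C^1$ and, for every compact $K\subseteq\R^d$,
\[
\forall\epsilon>0,\quad
\norm{\nabla\phi_\epsilon-\nabla\phi_0}_{K,\infty}\leq\big(2L+\kappa\sqrt A\big)\min\{\epsilon,1\}^{\frac1{d+2}}.
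\]
\end{theorem}

Since $\min\{\epsilon,1\}^\theta\leq\epsilon^{1/(d+4)}$ for all $\epsilon>0$ and $\theta\geq1/(d+4)$, this contains \eqref{eq:lr}. For the same reason, the next statement contains the companion estimate \cite[Theorem 1.3]{LR25}, where the bound is $C(\epsilon^{1/(d+4)}+\epsilon)$ and $K$ is assumed connected.

\begin{theorem}\label{thm:pot}
Assume (A1) and (A2), and normalize the potentials by $\int\phi_\epsilon\,d\mu=\int\phi_0\,d\mu=0$. Then, for every compact $K\subseteq\R^d$,
\[
\forall\epsilon>0,\quad
\norm{\phi_\epsilon-\phi_0}_{K,\infty}\leq\big(L+\kappa\sqrt{C_{\mathrm P}A}\big)\min\{\epsilon,1\}^{\frac2{d+4}}.
\]
\end{theorem}

We do not claim that these exponents are optimal. For Gaussian measures the gradients converge at rate $O(\epsilon)$ \cite[Proposition 1.1]{LR25}.

The proof of Theorem \ref{thm:grad} has three steps. Step 1 shows that $\nabla\phi_\epsilon$ is Lipschitz and that $\psi_\epsilon+\epsilon W$ is strongly convex, uniformly in $\epsilon$. This step is known, and we include its few lines to keep the note self-contained. The self-improving inequality in it is due to Chewi and Pooladian \cite{CP23}, the use of Pr\'ekopa's theorem and H\"older's inequality goes back to Fathi, Gozlan and Prod'homme \cite{FGP20}, and Lemma \ref{lem:duality} is the quadratic case of a duality of Gozlan and Sylvestre \cite{GS25}.

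The main simplification is Step 2, which deduces \eqref{eq:ms} from this strong convexity by one change of variables and Jensen's inequality. It uses no estimate of the entropic cost and no regularity of $\phi_0$. The change of variables is borrowed from the classical bound on the entropy of a log-concave density in terms of its maximum; see Fradelizi \cite{Fra97} and Bobkov and Madiman \cite{BM11}. Here we center it at the Brenier map instead of the mode, so that the unknown potential cancels on average. We are not aware of an earlier use of this observation. Step 3 is the standard device of averaging a Lipschitz function over a small ball.

\subsection{Organization}
Section \ref{sec:prelim} fixes the notation and records some routine facts about the potentials and the assumptions. Both theorems are proved in Section \ref{sec:proof}.

\section{Preliminaries, notation and assumptions}\label{sec:prelim}

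From now on (A1) is in force.

\subsection{Basic notation}
We write $q(x):=\frac12\abs x^2$, and $\mathrm B(x,r)$ for the ball of center $x$ and radius $r$. For a measurable $U\colon\R^d\to\R$, set
\[
\cL_\epsilon U(x):=\epsilon\log\int_{\R^d}e^{(x\cdot y-U(y))/\epsilon}\,dy\in(-\infty,+\infty].
\]
By H\"older's inequality, an integral of log-convex functions is log-convex. In particular $\cL_\epsilon U$ is convex.

\subsection{Properties of the potentials}
The fact that the measure \eqref{eq:plan} has marginals $\mu$ and $\nu$ means that, almost everywhere,
\begin{equation}\label{eq:system}
\phi_\epsilon=\cL_\epsilon(\psi_\epsilon+\epsilon W),\qquad
\psi_\epsilon=\cL_\epsilon(\phi_\epsilon+\epsilon V).
\end{equation}
This is the Schr\"odinger system. Its right-hand sides are convex and finite almost everywhere, hence finite everywhere. As usual we take them as the representatives of the potentials, so that $\phi_\epsilon$ and $\psi_\epsilon$ are convex and \eqref{eq:system} holds at every point. Put
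\[
\Psi_\epsilon:=\psi_\epsilon+\epsilon W,\qquad
p_\epsilon(x,y):=e^{(x\cdot y-\phi_\epsilon(x)-\Psi_\epsilon(y))/\epsilon}.
\]
A Laplace transform that is finite everywhere is smooth and can be differentiated under the integral sign. Thus $\phi_\epsilon$ is smooth, and
\begin{equation}\label{eq:conditional}
d\pi_\epsilon(x,y)=p_\epsilon(x,y)\,dy\,d\mu(x),\quad
\int_{\R^d}p_\epsilon(x,y)\,dy=1,\quad
\nabla\phi_\epsilon(x)=\int_{\R^d}y\,p_\epsilon(x,y)\,dy.
\end{equation}

\subsection{Assumptions}\label{sec:assumptions}
By (A1), $W$ grows at least quadratically, so $\nu$ has a finite second moment. Moreover $\abs We^{-W}\leq e^{-W/2}$ outside a compact set. Hence $W\in L^1(\nu)$, and therefore $\Psi_\epsilon\in L^1(\nu)$.

Let us also recall why (A2) gives $\mu$ a finite second moment. The functions $x\mapsto n\tanh(x_i/n)$ are smooth, bounded and $1$-Lipschitz, so their variances are at most $C_{\mathrm P}$. As $n\to\infty$, Fatou's lemma gives $\iint(x_i-x_i')^2\,d\mu(x)\,d\mu(x')\leq2C_{\mathrm P}$. The integral in $x$ is then finite for some $x'$, so $x_i\in L^2(\mu)$.

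\section{Proof of the main results}\label{sec:proof}

We use the following classical theorem.

\begin{theorem}[Pr\'ekopa \cite{Pre73}]\label{thm:prekopa}
Let $F\colon\R^d\times\R^d\to\R$ be convex, with $\int e^{-F(x,z)}\,dz<\infty$ for every $x$. Then $x\mapsto\log\int e^{-F(x,z)}\,dz$ is concave.
\end{theorem}

It shows that $\cL_\epsilon$, like the Legendre transform, exchanges lower and upper bounds on the Hessian.

\begin{lemma}\label{lem:duality}
Let $a>0$, and let $U\colon\R^d\to\R$ be such that $\cL_\epsilon U$ is finite everywhere. If $U-aq$ is convex, then $\cL_\epsilon U-q/a$ is concave. If $U-aq$ is concave, then $\cL_\epsilon U-q/a$ is convex.
\end{lemma}

\begin{proof}
Let $c:=U-aq$. Since $x\cdot y-aq(y)=q(x)/a-aq(y-x/a)$, the substitution $y=z+x/a$ gives
\[
\cL_\epsilon U(x)-\frac{q(x)}a=\epsilon\log\int_{\R^d}e^{-(aq(z)+c(z+x/a))/\epsilon}\,dz.
\]
If $c$ is convex, Theorem \ref{thm:prekopa} applies. If $c$ is concave, the integrand is log-convex in $x$ for each $z$, and hence so is the integral.
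\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grad}]
Fix $\epsilon>0$ and let $\delta:=\min\{\epsilon,1\}$.

\medskip
\textbf{Step 1: Convexity.} We show that
\begin{equation}\label{eq:step1}
\Psi_\epsilon-q/L\ \text{ is convex}\qquad\text{and}\qquad\nabla\phi_\epsilon\ \text{ is $L$-Lipschitz}.
\end{equation}
The set of numbers $a$ for which $\Psi_\epsilon-aq$ is convex is closed and bounded above, and it contains $\epsilon\beta$ because $\psi_\epsilon$ is convex. Let $a>0$ be its maximum, and let $b:=1/a+\epsilon\alpha$.

By \eqref{eq:system} and Lemma \ref{lem:duality}, $\phi_\epsilon-q/a$ is concave, so $\phi_\epsilon+\epsilon V-bq$ is concave by (A1). By \eqref{eq:system} and Lemma \ref{lem:duality} again, $\psi_\epsilon-q/b$ is convex, so $\Psi_\epsilon-(1/b+\epsilon\beta)q$ is convex by (A1). The maximality of $a$ gives $a\geq1/b+\epsilon\beta$. Multiplying by $b$, we find
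\[
1+\epsilon\alpha a=ab\geq1+\epsilon\beta b\geq1+\epsilon\beta/a.
\]
Hence $a\geq1/L$ and $0\preccurlyeq\nabla^2\phi_\epsilon\preccurlyeq a^{-1}I_d\preccurlyeq LI_d$, which proves \eqref{eq:step1}.

\medskip
\textbf{Step 2: Dilation.} Let $(X,Y)\sim\pi_\epsilon$, and set $Z:=\nabla\phi_0(X)$ and $M:=(Y+Z)/2$. By \eqref{eq:conditional} and an affine change of variables in $y$,
\begin{equation}\label{eq:dilation}
\EE\left[\frac{p_\epsilon(X,M)}{p_\epsilon(X,Y)}\right]
=\int_{\R^d}\int_{\R^d}p_\epsilon\Big(x,\frac{y+\nabla\phi_0(x)}2\Big)\,dy\,d\mu(x)=2^d.
\end{equation}
By \eqref{eq:step1}, we have $\Psi_\epsilon(M)\leq\frac12\Psi_\epsilon(Y)+\frac12\Psi_\epsilon(Z)-\frac1{8L}\abs{Y-Z}^2$. Therefore
\begin{align*}
\epsilon\log\frac{p_\epsilon(X,M)}{p_\epsilon(X,Y)}
&=X\cdot(M-Y)+\Psi_\epsilon(Y)-\Psi_\epsilon(M)\\
&\geq\frac{X\cdot(Z-Y)}2+\frac{\Psi_\epsilon(Y)-\Psi_\epsilon(Z)}2+\frac{\abs{Y-Z}^2}{8L}=:S.
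\end{align*}
Both $Y$ and $Z$ have law $\nu$. So the three terms of $S$ are integrable (Section \ref{sec:assumptions}), and the second has mean zero. The first has nonnegative mean, because $\EE\abs{X-Z}^2\leq\EE\abs{X-Y}^2$ by the optimality of $(X,Z)$ in \eqref{eq:ot}. Jensen's inequality and \eqref{eq:dilation} now give
\[
\frac{\EE\abs{Y-Z}^2}{8L}\leq\EE S\leq\epsilon\log\EE\,e^{S/\epsilon}\leq\epsilon\,d\log2.
\]
Thus $\EE\abs{Y-Z}^2\leq6dL\epsilon$, and trivially also $\EE\abs{Y-Z}^2\leq4\,\EE\abs Y^2$. By \eqref{eq:conditional}, $\nabla\phi_\epsilon(X)-\nabla\phi_0(X)=\EE[Y-Z\mid X]$, so
\begin{equation}\label{eq:step2}
\norm{\nabla\phi_\epsilon-\nabla\phi_0}_{L^2(\mu)}^2\leq\EE\abs{Y-Z}^2\leq A\delta.
\end{equation}

\medskip
\textbf{Step 3: Averaging.} Since \eqref{eq:step1} and \eqref{eq:step2} hold for every $\epsilon>0$, the map $\nabla\phi_0$ is the almost everywhere limit of a sequence of $L$-Lipschitz maps, and so it agrees almost everywhere with an $L$-Lipschitz map. The convex function $\phi_0$ thus has a continuous weak gradient. Hence it is $C^1$, and $\nabla\phi_0$ is $L$-Lipschitz on all of $\R^d$. In particular, the gradient of $u:=\phi_\epsilon-\phi_0$ is $2L$-Lipschitz.

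Let $x\in K$ and $0<r\leq1$. For any $h\in L^2(\mu)$, the Cauchy--Schwarz inequality and the definition of $\kappa$ give
\begin{equation}\label{eq:average}
\frac1{\omega_dr^d}\int_{\mathrm B(x,r)}\abs h\,dz
\leq\Big(\frac1{\omega_dr^d}\int_{\mathrm B(x,r)}\abs h^2e^V\,d\mu\Big)^{1/2}
\leq\kappa\,r^{-d/2}\norm h_{L^2(\mu)}.
\end{equation}
Average the inequality $\abs{\nabla u(x)}\leq2Lr+\abs{\nabla u(z)}$ over $z\in\mathrm B(x,r)$. By \eqref{eq:average} and \eqref{eq:step2},
\[
\abs{\nabla u(x)}\leq2Lr+\kappa\,r^{-d/2}\sqrt{A\delta}.
\]
For $r:=\delta^{1/(d+2)}$, the right-hand side equals $(2L+\kappa\sqrt A)\,\delta^{1/(d+2)}$.
\end{proof}

The same averaging gives the estimate for the potentials.

\begin{proof}[Proof of Theorem \ref{thm:pot}]
Keep the notation above. As $\nabla u$ is $2L$-Lipschitz,
\begin{equation}\label{eq:taylor}
\forall x,z\in\R^d,\quad\abs{u(z)-u(x)-\nabla u(x)\cdot(z-x)}\leq L\abs{z-x}^2.
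\end{equation}
Consequently, the mollifications of $u$ by an even, compactly supported kernel converge to $u$ uniformly on $\R^d$, and their gradients converge uniformly to $\nabla u$. Apply (A2) to them after subtracting their means, and pass to the limit. Since $\int u\,d\mu=0$, the bound \eqref{eq:step2} yields $\norm u_{L^2(\mu)}^2\leq C_{\mathrm P}A\delta$.

Let $x\in K$ and $0<r\leq1$. The linear term in \eqref{eq:taylor} has average zero over $z\in\mathrm B(x,r)$, so \eqref{eq:average} gives
\[
\abs{u(x)}\leq Lr^2+\kappa\,r^{-d/2}\sqrt{C_{\mathrm P}A\delta}.
\]
It remains to take $r:=\delta^{1/(d+4)}$.
\end{proof}

\end{document}
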